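\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Stationary Feedback Communication at Capacity\\ over Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stationary codes are known to convey a source over a noisy channel with zero probability of error when its entropy is strictly below capacity. In this paper we settle the case of equality for memoryless channels with noiseless feedback. For every input distribution with finite positive mutual information, and every finite-alphabet i.i.d.\ source whose entropy equals that mutual information, we prove that there is a causal stationary feedback code with this input distribution whose outputs determine the source almost surely. No regularity conditions are needed. Without feedback no stationary code can do so, unless the information density is a function of the input alone. For the binary symmetric, erasure and Gaussian channels, feedback therefore turns the capacity of stationary codes from a supremum into a maximum. The codes obey the posterior matching principle of Shayevitz and Feder. The general proof is not constructive, but for discrete channels without input constraints, under a nondegeneracy condition, we give a one-line recursion that operates at capacity. Its error probability and equivocation at delay $d$ are $O(\log d/\sqrt d)$, and for the equivocation the exponent $1/2$ cannot be improved when the dispersion is positive.
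\end{abstract}

\section{Introduction}
The coding theorem leaves one case undecided. A source whose entropy $H$ is below the capacity $C$ can be conveyed reliably, and a source with $H>C$ cannot. Gray, Ornstein and Dobrushin~\cite{GOD} gave the first statement a particularly strong form. For $H<C$ a Bernoulli source can be sent by a single time-invariant code, and recovered from the channel outputs with probability one. Kieffer~\cite{Kieffer} extended this to ergodic sources. Both theorems require spare capacity. The question addressed here is whether a fixed system can carry a source with $H=C$ over a noisy channel, forever and without loss. To our knowledge it has not been answered before.

Feedback does not change $C$~\cite{Shannon}, but there is a reason to expect it to matter. The schemes of Horstein~\cite{Horstein} and of Schalkwijk and Kailath~\cite{SK} deliver exactly $C$ nats of mutual information in every channel use. Shayevitz and Feder~\cite{SF} traced this to a general principle, \emph{posterior matching}: each input should have the desired distribution, and should be independent of the outputs seen so far. Their coding theorem nevertheless holds only at rates strictly below the mutual information, for a message that is known in advance. Later work randomized the scheme~\cite{LE,SF2} and treated symbols that arrive over time~\cite{Sahai,LKJ,GK}, again with a gap to capacity.

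We show that with feedback the gap can be closed, for any memoryless channel and any input distribution with finite positive mutual information. The source is i.i.d.\ over a finite alphabet, and the encoder sees it causally. We also show that without feedback the gap cannot be closed by a stationary code, except possibly when the information density is determined by the input. For discrete channels with no input constraint, and under a nondegeneracy condition, the code is explicit. Each new source symbol is written as the \emph{most significant} digit of the encoder's state, and one step of posterior matching follows. The state thus behaves as a stack, which the source fills and the channel empties at the same average rate.

Several ingredients come from earlier work. The general theorem uses the category method of Burton and Rothstein~\cite{BR}, together with the random shifts of~\cite{LE} and a random walk analysis of interval lengths in the spirit of~\cite{SF2}. Describing the receiver's residual uncertainty and decoding backwards is an old idea in feedback coding~\cite{OW}. The way symbols are written into the state is the last-in first-out arithmetic of Duda~\cite{Duda}. For noiseless coding at equal entropies, a stack appears in Meshalkin's code~\cite{Meshalkin}, and a square-root obstruction was found by Harvey and Peres~\cite{HP}. Related interval maps with zero Lyapunov exponent were studied by Homburg and Kalle~\cite{HK}.

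Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:pm} derives posterior matching as a necessary condition and introduces the recursion. The main results, with and without feedback, are proved in Section~\ref{sec:main}. Section~\ref{sec:error} analyzes the recursion over discrete channels, and Section~\ref{sec:ext} treats sources with memory. Open questions are collected in Section~\ref{sec:disc}. Three examples accompany the development.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and Definitions}
Logarithms are natural, and $\m U$ is the uniform distribution on $[0,1)$. For a two-sided sequence we write $Y_m^n=(Y_m,\dots,Y_n)$, $Y_{<n}=Y_{-\infty}^{n-1}$, and $\mathbf Y$ for the entire sequence. The letters $K$ and $c$ denote positive constants that may change from line to line.

A \emph{memoryless channel} is a Borel probability kernel $W(\cdot|x)$ with real inputs and outputs. An input distribution $P$ induces an output distribution $Q$ and a mutual information $I(P)$. When $I(P)<\infty$ we write
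\[
L(x,y)=\frac{dW(\cdot|x)}{dQ}(y),\qquad i(x,y)=\log L(x,y),
\]
so that $I(P)=\E\, i(X,Y)$. The function $i$ is the \emph{information density}. The capacity $C$ is the supremum of $I(P)$ over the admissible input distributions, which may be restricted by an input constraint. A \emph{DMC} is a channel with finite alphabets.

A \emph{source} is a stationary process $\mathbf S$ over a finite ordered alphabet $\m S$, with entropy rate $H$. For an i.i.d.\ source we put $p_s=\Pb(S_0=s)>0$ and $a_s=\sum_{s'<s}p_{s'}$.

\subsection{Information Theoretic Notions}
A \emph{stationary code} is a jointly stationary process $(S_n,X_n,Y_n)_{n\in\mathbb Z}$ such that
\begin{equation}\label{eq:channel}
\Pb(Y_0\in\cdot\mid \mathbf S,X_{\le0},Y_{<0})=W(\cdot|X_0).
\end{equation}
The encoder may thus use the source, the past outputs and private randomness. The law of $X_0$ is the \emph{input distribution} of the code.
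\begin{itemize}
\item A code for an i.i.d.\ source is \emph{causal} if $S_1^\infty$ is independent of $(S_n,X_n,Y_n)_{n\le0}$.
\item A code works \emph{without feedback} if, given $(\mathbf S,\mathbf X)$, the outputs are independent with laws $W(\cdot|X_n)$.
\item A code is \emph{exact} if $S_0$ is almost surely a measurable function of $\mathbf Y$.
\end{itemize}
By martingale convergence, a code is exact if and only if $H(S_0|Y_{-d}^d)\to0$. Equivalently, sliding-window decoders of growing width have vanishing error probability, with the encoder held fixed. This is zero error in the sense of~\cite{GOD,Kieffer}, and differs from the combinatorial notion of~\cite{Shannon}. The terminals share neither randomness nor a clock. A causal code can be switched on at any time, by letting the encoder draw a fictitious past from the stationary law.

\section{Posterior Matching for a Streaming Source}\label{sec:pm}
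\subsection{The Basic Principle}
In~\cite{SF}, posterior matching is proposed as a design rule. When there is no spare rate it is essentially forced.

\begin{theorem}[Necessity]\label{thm:nec}
An exact code with input distribution $P$, where $I(P)<\infty$, satisfies $H\le I(P)$. If $H=I(P)$, then:
\begin{enumerate}[(i)]
\item The outputs are i.i.d.
\item The law $W(\cdot|X_0)$ is a.s.\ a function of $(\mathbf S,Y_{<0})$, and of $(S_{\le0},Y_{<0})$ if the code is causal.
\item If distinct input distributions induce distinct output distributions, then $X_0$ is independent of $Y_{<0}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For every $n$ and $d$,
\[
nH\le H(S_1^n)\le I(\mathbf S;Y_{1-d}^{n+d})+nH(S_0|Y_{-d}^d).
\]
By the chain rule and stationarity,
\[
I(\mathbf S;Y_1^m)=\sum_{k=0}^{m-1}\Big[I(\mathbf S,Y_{-k}^{-1};Y_0)-I(Y_{-k}^{-1};Y_0)\Big].
\]
The two terms increase to $I(\mathbf S,Y_{<0};Y_0)$ and $I(Y_{<0};Y_0)$. By~\eqref{eq:channel}, the first limit equals $I(P)-I(X_0;Y_0|\mathbf S,Y_{<0})$. Letting $n\to\infty$ and then $d\to\infty$ gives
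\[
H\le I(P)-I(X_0;Y_0|\mathbf S,Y_{<0})-I(Y_{<0};Y_0).
\]
If $H=I(P)$, both subtracted terms vanish. The last one gives (i). The other gives $W(\cdot|X_0)=\Pb(Y_0\in\cdot\mid\mathbf S,Y_{<0})$, and for a causal code $S_1^\infty$ can be dropped from the conditioning. This is (ii). By (i), the conditional law of $X_0$ given $Y_{<0}$ a.s.\ induces the output distribution $Q$, which gives (iii).
\end{proof}

Fix an i.i.d.\ source and an input distribution $P$. Guided by the theorem, let $\m J$ be the set of laws of stationary processes $(S_n,X_n,Y_n)$ with the following properties at every time $n$:
\begin{enumerate}[(P1)]
\item Given $(S_{\le n},X_{\le n},Y_{<n})$, the output $Y_n$ has law $W(\cdot|X_n)$.
\item $S_n$ has law $p$ and is independent of $(S_{<n},X_{<n},Y_{<n})$.
\item $X_n$ has law $P$ and is independent of $Y_{<n}$.
\end{enumerate}
Properties (P1) and (P2) describe the causal codes. We call the members of $\m J$ \emph{posterior matching codes}. Their outputs are i.i.d.\ with law $Q$. A process on a finite time interval satisfying (P1)--(P3) is called a \emph{finite} posterior matching code. These properties alone do not make a code useful, since they hold when the inputs are i.i.d.\ and ignore the source.

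\subsection{A Recursive Scheme}
Suppose $I(P)<\infty$. Let $\chi$ be a map such that $\chi(U)\sim P$ for $U\sim\m U$, and put
\[
F_y(u)=\int_0^u L(\chi(v),y)\,dv .
\]
If $\chi(U)$ is transmitted and $Y$ is received, then $F_Y$ is the posterior c.d.f.\ of $U$. It is continuous, so $F_Y(U)$ is uniform and independent of $Y$. The scheme of~\cite{SF} sends a \emph{message point} $\Theta_0\sim\m U$ by
\begin{equation}\label{eq:pm}
X_n=\chi(\Theta_n),\qquad \Theta_{n+1}=F_{Y_n}(\Theta_n).
\end{equation}
To accommodate a stream of symbols, we insert one step that also preserves uniformity:
\begin{equation}\label{eq:rec}
U_n=a_{S_n}+p_{S_n}\Theta_n,\qquad X_n=\chi(U_n),\qquad \Theta_{n+1}=F_{Y_n}(U_n).
\end{equation}
Here $\Theta_0\sim\m U$ is a private seed. By induction, $\Theta_n$ and $U_n$ are each uniform and independent of $Y_0^{n-1}$. The process is therefore stationary, and its two-sided extension belongs to $\m J$. The map $\Theta_n\mapsto\Theta_{n+1}$ has logarithmic slope
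\begin{equation}\label{eq:delta}
\Delta_n=\log p_{S_n}+i(X_n,Y_n),
\end{equation}
whose mean is $I(P)-H$. At equality the average expansion on which~\cite{SF} relies is absent.

\begin{example}[BSC]\label{ex:bsc}
For crossover probability $\alpha\in(0,\frac12)$ and a uniform input, $\chi(u)=\one\{u\ge\frac12\}$. We have $F_0(u)=2(1-\alpha)u$ for $u<\frac12$, $F_0(u)=1-2\alpha(1-u)$ otherwise, and $F_1(u)=1-F_0(1-u)$. So~\eqref{eq:rec} alternates a step of arithmetic coding with a step of Horstein's scheme.
\end{example}

\begin{example}[BEC]\label{ex:bec}
For erasure probability in $(0,1)$ and a uniform input, the leading binary digit of $U_n$ is sent. It is deleted from the state if it is received, and kept if it is erased. The next source symbol is then written on top of whatever remains.
\end{example}

\begin{example}[AWGN channel]\label{ex:awgn}
For a Gaussian input with $\chi$ its inverse c.d.f., \eqref{eq:pm} is a form of the Schalkwijk--Kailath scheme~\cite{SF}. Gaussian convolution is injective. By Theorem~\ref{thm:nec}, every exact causal code with $H=C$ that meets the power constraint is therefore a posterior matching code.
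\end{example}

\section{Attaining the Mutual Information}\label{sec:main}
\subsection{Main Results}
We equip $\m J$ with the topology of weak convergence.

\begin{theorem}[Achievability at equality]\label{thm:main}
Let $W$ be a memoryless channel, and let $0<I(P)<\infty$. For every finite-alphabet i.i.d.\ source with $H\le I(P)$, and in particular with $H=I(P)$, there is an exact causal stationary code with input distribution $P$. In fact $\m J$ is compact, and the exact codes form a dense $G_\delta$ subset of it.
\end{theorem}

Suppose $H=I(P)$ and distinct inputs have distinct output laws. Then by Theorem~\ref{thm:nec} the encoder of an exact causal code is a deterministic time-invariant function of $(S_{\le n},Y_{<n})$. The whole code is a stationary function of the i.i.d.\ outputs, hence ergodic. Input constraints that hold in the mean therefore also hold along almost every sample path.

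\begin{theorem}[Feedback is needed]\label{thm:nofb}
Suppose that a stationary source has an exact code without feedback, causal or not, whose input distribution satisfies $I(P)=H$. Then $i(X_0,Y_0)$ is a.s.\ a function of $X_0$.
\end{theorem}

\noindent{\bf Examples \ref{ex:bsc}--\ref{ex:awgn} (continued).} In all three cases the capacity achieving input is unique, and its information density depends on the noise. An i.i.d.\ source with $H=C$ thus has an exact stationary code with feedback, and has none without it. The same holds for every DMC with positive transition probabilities, no input constraint and $C>0$. For such a channel, $i(x,\cdot)$ is constant only if $W(\cdot|x)=Q$.

\subsection{Proof of Theorem \ref{thm:main}}
The plan is to show that any posterior matching code can be imitated by one that is almost exact. We cut the given code into long blocks, and regard each block as a channel whose input is the encoder's private randomness together with the source. If one source symbol per block is sacrificed, this channel has a little spare rate. Posterior matching across blocks then replaces the private randomness of each block by a description of what the receiver missed in the previous ones. The description is exactly uniform and independent of the past outputs, so each block keeps its law. Baire's theorem removes the sacrifice in the limit.

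We need four lemmas.

\begin{lemma}\label{lem:compact}
$\m J$ is nonempty, compact and metrizable. The expectation of any finite product of bounded measurable functions of single coordinates is continuous on $\m J$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{lemma}\label{lem:block}
Let $V\sim\m U$ be independent of a finite-valued $B$. Let $Z$ be generated from $(V,B)$ by a kernel with $H(B)<I(V,B;Z)<\infty$. Use this kernel repeatedly, with i.i.d.\ copies $B_1,B_2,\dots$ of $B$. For every $\eps>0$ there is $\eta>0$ with the following property. For every $M$, one can choose $V_1\sim\m U$ and each $V_{k+1}$ as a function of $(V_k,B_k,Z_k)$ so that:
\begin{enumerate}[(i)]
\item $V_{k+1}$ is uniform and independent of $Z_1^k$, for $k\le M$.
\item For some decoder $\psi$, with probability at least $1-\eps$ we have $\psi(Z_1^M,v)=B_1^M$ for all $v$ with $|v-V_{M+1}|<\eta$.
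\end{enumerate}
\end{lemma}
\begin{proof}
Since the mutual information is finite, $(B,V)$ has a posterior density $f_z(b,v)$ with respect to counting measure times Lebesgue measure. Extend it by zero outside $[0,1)$. Note that
\[
\E\log f_Z(B,V)=I(V,B;Z)-H(B)>0 .
\]
Order the values of $B$, and define
\[
G_z(b,v)=\Pb(B<b\mid Z=z)+\int_{-\infty}^v f_z(b,u)\,du,\qquad
V_{k+1}=G_{Z_k}(B_k,V_k)+\xi_k \pmod 1 .
\]
The function $G_z$ is the posterior c.d.f.\ in lexicographic order, and has no jumps. So $G_Z(B,V)$ is uniform and independent of $Z$, and (i) follows by induction for any fixed shifts $\xi_k$. The decoder runs the recursion backwards from $v$, subtracting $\xi_k$ and applying the generalized inverse of $G_{Z_k}$ at each step.

For $0<\delta\le1$ let
\[
\varphi_\delta=\inf_{0<|t|\le\delta}\frac{|G_Z(B,V+t)-G_Z(B,V)|}{|t|}.
\]
By Lebesgue's differentiation theorem, $\varphi_\delta\uparrow f_Z(B,V)$ a.s.\ as $\delta\downarrow0$. Fix $z,b$ and $u>0$. Each $v$ at which $\varphi_1<u$ lies in an open subinterval of $(-2,2)$ whose $f_z(b,\cdot)$-mass is less than $u$ times its length. A compact set of such $v$ has a finite subcover in which no point is covered more than twice, so its mass is at most $8u$. Summing over $b$ and averaging over $z$ gives $\Pb(\varphi_1<u)\le Ku$. Hence $\log\varphi_1$ has an integrable negative part. By monotone convergence we may fix $\delta$ with $\E\log\varphi_\delta>0$.

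Let $\varphi^{(k)}$ be the value of $\varphi_\delta$ in round $k$, and set
\[
\rho_1=\delta,\qquad \rho_{k+1}=\min\{\delta,\rho_k\varphi^{(k)}\}.
\]
The interval from $G_{Z_k}(B_k,V_k-\rho_k)$ to $G_{Z_k}(B_k,V_k+\rho_k)$ lies in $[0,1]$, and contains the $\rho_{k+1}$-neighborhood of $G_{Z_k}(B_k,V_k)$. Thus a backward step from any point at circular distance less than $\rho_{k+1}$ from $V_{k+1}$ returns $B_k$, and a point at distance less than $\rho_k$ from $V_k$. The event in (ii) therefore holds whenever $\rho_{M+1}\ge\eta$.

Now draw the shifts independently from $\m U$. The triples $(V_k,B_k,Z_k)$ become i.i.d., and $\log(\delta/\rho_{M+1})$ is distributed as
\[
\max_{0\le j\le M}\ \sum_{k=1}^j\big(-\log\varphi^{(k)}\big).
\]
This random walk has negative drift, so its supremum over all $j$ is a.s.\ finite. Hence $\Pb(\rho_{M+1}<\eta)\le\eps$ for some $\eta$ independent of $M$. For each $M$, some fixed choice of shifts does at least as well.
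\end{proof}

The next lemma is the zero-rate argument of~\cite{SF}, with the inputs ordered so that the kernel has no fixed point.

\begin{lemma}\label{lem:zero}
If $0<I(P)<\infty$, then $\chi$ can be chosen so that under~\eqref{eq:pm} the message point is a.s.\ a function of $Y_0^\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The outputs of a posterior matching code are i.i.d., so they cannot reveal block boundaries chosen privately by the encoder. We let the outputs choose the boundaries instead.

\begin{lemma}\label{lem:clock}
Consider a finite posterior matching code of length $N$, and let $\eps>0$. There is a code in $\m J$, and a phase $\phi\in\{0,\dots,N-1\}$ that is a function of $Y_{<0}$, with the following property. The law of $\big(\phi,(S_n,X_n,Y_n)_{n=-\phi}^{N-1-\phi}\big)$ is within $\eps$ in total variation of the law of a uniform phase and an independent run of the finite code.
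\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We can now prove the theorem. Let $\m O_\beta\subset\m J$ consist of the codes for which some function of $\mathbf Y$ guesses $S_0$ with error probability less than $\beta$. By approximation, the function may be taken to depend on finitely many outputs, each finitely quantized. By Lemma~\ref{lem:compact} its error probability is then continuous on $\m J$, so $\m O_\beta$ is open. The exact codes form the set $\bigcap_j\m O_{1/j}$. By Baire's theorem, it remains to show that each $\m O_\beta$ is dense.

Fix a code in $\m J$, an integer $w\ge0$ and $\eps>0$, and take $n\ge(2w+1)/\eps$. By (P1) and (P2), the law of the code on times $1,\dots,n$ is produced by the source, the channel, and encoder kernels for $X_t$ given $(S_1^t,X_1^{t-1},Y_1^{t-1})$. A single variable $V\sim\m U$ can supply the randomness of all these kernels, together with a dummy symbol that takes the place of $S_1$. Then $X_t$ is a function of $(V,S_2^t,Y_1^{t-1})$. Put $B=S_2^n$ and $Z=Y_1^n$. Since the outputs are i.i.d.,
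\[
I(V,B;Z)=\sum_{t=1}^n I(V,B,Y_1^{t-1};Y_t)=nI(P)>(n-1)H=H(B).
\]
Let $\eta$ be given by Lemma~\ref{lem:block}. By Lemma~\ref{lem:zero} there is $t_0$ such that $t_0$ steps of~\eqref{eq:pm} locate a uniform message point with error less than $\eta$, with probability at least $1-\eps$. Finally take $M\ge t_0/\eps$.

Form a code of length $N=Mn+t_0$ as follows. Run $M$ blocks as in Lemma~\ref{lem:block}, and then send the message point $V_{M+1}$ by $t_0$ steps of~\eqref{eq:pm}. The first source symbol of each block and the last $t_0$ symbols are ignored. The encoder is causal, so (P1) and (P2) hold. By Lemma~\ref{lem:block}(i), each block, with its dummy symbol, has the original law and is independent of all earlier outputs. The final message point is also uniform and independent of the earlier outputs. Hence (P3) holds. The receiver estimates $V_{M+1}$ and applies $\psi$. With probability at least $1-2\eps$ it recovers every symbol that was not ignored.

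Call a position \emph{interior} if its window of radius $w$ lies within positions $2,\dots,n$ of a block. At most $M(2w+1)+t_0\le2\eps N$ positions are not interior. Apply Lemma~\ref{lem:clock}. On the window $[-w,w]$, the resulting code is within $3\eps$ in total variation of the given one. Since the phase is a function of the outputs, $S_0$ can be guessed with error probability at most $5\eps$. As $w$ and $\eps$ are arbitrary, $\m O_\beta$ is dense. \qed

\subsection{Proof of Theorem \ref{thm:nofb}}
By Theorem~\ref{thm:nec}, the outputs are exactly i.i.d. Without feedback this constrains the code even along atypical noise sequences. We test the constraint on noise that is unusually favorable.

Replace each input by its output law $W(\cdot|X_n)$, which is a point in a standard Borel space. This changes neither $I(P)$ nor the information density. By Theorem~\ref{thm:nec}(ii) and exactness, $X_0$ is now a function of $\mathbf Y$. Let $\hat X_n$ be a fixed finite quantization of $X_n$. Since there is no feedback, $(\hat X_n,X_n,Y_n)$ is an exact stationary code for the source $\hat{\mathbf X}$. Theorem~\ref{thm:nec} gives
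\begin{equation}\label{eq:rate}
\lim_{n\to\infty}\tfrac1nH(\hat X_1^n)\le I(P).
\end{equation}

Let $\mu(x)=D(W(\cdot|x)\|Q)$ and $A_x=\{y:i(x,y)>\mu(x)\}$. Define a channel $W'$ by
\[
\frac{dW'(\cdot|x)}{dW(\cdot|x)}(y)=1+\one\{y\in A_x\}-W(A_x|x),
\]
and let $\mathbf Y'$ be its output when driven by $\mathbf X$. Note that $D(W'\|W|P)\le\log2$. Let $r(\cdot|\hat x_1^n)$ be the density of $Y_1^n$ given $\hat X_1^n=\hat x_1^n$, with respect to $Q^n$. Since $Y_1^n\sim Q^n$, we have $r(\cdot|\hat x_1^n)\le1/\Pb(\hat X_1^n=\hat x_1^n)$. With divergences averaged over the conditioning variable, it follows that
\begin{align*}
H(\hat X_1^n)&\ge\E\log r(Y_1'^n|\hat X_1^n)
=D(P_{Y_1'^n|\hat X_1^n}\|Q^n)-D(P_{Y_1'^n|\hat X_1^n}\|P_{Y_1^n|\hat X_1^n})\\
&\ge nD(P_{Y_0'|\hat X_0}\|Q)-nD(W'\|W|P).
\end{align*}
For the first term we used convexity and the superadditivity of divergence from a product measure. For the second we used data processing. Now divide by $n$, apply~\eqref{eq:rate}, and refine the quantization so that it generates the Borel sets. This yields
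\[
I(P)\ge D(W'\|Q|P)-D(W'\|W|P)=\E\,i(X_0,Y_0')=I(P)+\E\big(i(X_0,Y_0)-\mu(X_0)\big)^+ .
\]
The variable $i(X_0,Y_0)-\mu(X_0)$ has mean zero, so it vanishes a.s. \qed

\section{Error Probability Analysis}\label{sec:error}
Theorem~\ref{thm:main} provides neither a specific code nor a rate of convergence. Both are obtained in this section, for a DMC with $C>0$ and no input constraint.

Recall that a capacity achieving $P$ satisfies $D(W(\cdot|x)\|Q)=C$ on its support. We choose $P$ so that the rows $W(\cdot|x)$ on its support are linearly independent. This is always possible. A linear dependence gives a direction in which $P$ can move without changing $Q$ or $I(P)$, until an input drops out. Discard the unused inputs and outputs, order the remaining inputs $\m X$, and let $\chi$ equal $x$ on the \emph{cell} $[c_x,c_x+P(x))$, where $c_x=\sum_{x'<x}P(x')$. We assume:
\begin{enumerate}
\item[(A)] Either the source is not uniform, or for each $x\in\m X$ the function $i(x,\cdot)$ is not constant on the support of $W(\cdot|x)$.
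\end{enumerate}
The second alternative holds for the BEC, and for every DMC with positive transition probabilities.

\begin{theorem}[Explicit scheme]\label{thm:explicit}
For an i.i.d.\ source with $H=C$, under {\rm(A)} and with $P$ as above, the recursion~\eqref{eq:rec} is exact. Moreover,
\[
H(S_0|Y_0^{d-1})\le K\,\frac{\log d}{\sqrt d},\qquad d\ge2 .
\]
The same bound holds for the error probability of the decoder that runs~\eqref{eq:rec} backwards from an independent uniform guess of $\Theta_d$.
\end{theorem}

\begin{theorem}[Converse for the delay]\label{thm:delay}
Consider any exact causal code for an i.i.d.\ source with $H=C$, over a DMC without input constraints. If the dispersion
$\sigma^2=\operatorname{Var}(\log p_{S_0})+\E\operatorname{Var}(i(X_0,Y_0)|X_0)$
is positive, then
\[
\sum_{d=1}^nH(S_0|Y_{<d})\ge c\sqrt n-1 .
\]
In particular, $H(S_0|Y_{<d})$ is not $o(d^{-1/2})$.
\end{theorem}

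\subsection{Proof of Theorem \ref{thm:explicit}}
The symbol $S_0$ is soon buried under later symbols, at a depth that behaves much like a driftless random walk. We show that the depth returns to a bounded level about $\sqrt d$ times in $d$ steps. We also show that each return reduces the receiver's uncertainty by a constant factor on average.

For each $y$, the map $F_y$ sends the cells with $W(y|x)>0$ affinely onto intervals that tile $[0,1)$. Hence $(\Theta_{n+1},Y_n)$ determines $(S_n,X_n,\Theta_n)$. Let $\m F_n$ be generated by $(S_k,X_k,Y_k)_{0\le k<n}$. By induction, $\Theta_n$ given $\m F_n$ is uniform on an interval $J_n$, where
\[
J_0=[0,1),\qquad J_{n+1}=F_{Y_n}\big((a_{S_n}+p_{S_n}J_n)\cap\chi^{-1}(X_n)\big).
\]
These intervals form a Markov chain, and $-\log|J_n|$ is the depth mentioned above.

\begin{lemma}\label{lem:return}
There are $\delta\in(0,1)$ and $K$ such that, from any initial interval of length at least $\delta$, the return time $\tau=\min\{n\ge1:|J_n|\ge\delta\}$ satisfies $\Pb(\tau>n)\le K/\sqrt n$.
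\end{lemma}

\begin{lemma}\label{lem:see}
For every $\delta>0$ there are $q\in\mathbb N$ and $\kappa<1$ with the following property. If $\Theta_0$ has a law $\nu$ that vanishes on a subinterval of $[0,1)$ of length $\delta$, then the law $P_\nu$ of $Y_0^{q-1}$ satisfies $\sum_w\sqrt{P_\nu(w)Q^q(w)}\le\kappa$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:dmc}. Take $\delta$ from the first, and the corresponding $q,\kappa$ from the second. Let
\[
\pi_n(s)=\Pb(S_0=s|Y_0^{n-1}),\qquad \Phi_n=\sum_s\sqrt{\pi_n(s)}-1\ge0 .
\]
By concavity each $\sqrt{\pi_n(s)}$ is a supermartingale for the output filtration, and so is $\Phi_n$. Given $Y_0^{n-1}$ with $n\ge1$, the symbol $S_0$ is a function of the uniform variable $\Theta_n$. Denote its level sets by $A_s$. Call $n$ \emph{favorable} if some $A_{s^*}$ contains an interval of length $\delta$. This event depends only on the outputs. It occurs whenever $|J_n|\ge\delta$, because $J_n\subset A_{S_0}$.

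Suppose $n$ is favorable, $s\ne s^*$ and $\pi_n(s)>0$. Let $\nu$ be uniform on $A_s$. By Bayes' rule, $\pi_{n+q}(s)=\pi_n(s)P_\nu(w)/Q^q(w)$, where $w=Y_n^{n+q-1}\sim Q^q$. Lemma~\ref{lem:see} gives
\[
\E[\Phi_{n+q}|Y_0^{n-1}]\le\Phi_n-(1-\kappa)\sum_{s\ne s^*}\sqrt{\pi_n(s)}\le\kappa\Phi_n ,
\]
where the last step uses $\sqrt{\pi_n(s^*)}\le1$. Let $T_1$ be the first favorable time, and $T_{k+1}$ the first one not before $T_k+q$. Optional stopping yields $\E\Phi_{T_k+q}\le\kappa^k\Phi_0$.

The time $T_k+q$ is at most the $(kq+1)$-th time $n\ge1$ at which $|J_n|\ge\delta$. By Lemma~\ref{lem:return}, each gap between these returns has mean at most $K\sqrt d$ after truncation at $d$. Markov's inequality gives $\Pb(T_k+q>d)\le Kk/\sqrt d$. Since $\Phi$ is a bounded nonnegative supermartingale,
\[
\E\Phi_d\le\kappa^k\Phi_0+Kk/\sqrt d .
\]
Take $k$ to be a large multiple of $\log d$. The entropy of $\pi_d$ is at most its R\'enyi entropy of order $\frac12$, which is $2\log(1+\Phi_d)\le2\Phi_d$. This proves the bound on the equivocation, and hence exactness. Finally, the backward decoder outputs a sample from $\pi_d$. Its error probability is $\E[1-\pi_d(S_0)]\le H(S_0|Y_0^{d-1})$. \qed

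\subsection{Proof of Theorem \ref{thm:delay}}
By Theorem~\ref{thm:nec}, the input distribution of the code achieves capacity, so $D(W(\cdot|X_k)\|Q)=C$ a.s. With $\Delta_k$ as in~\eqref{eq:delta}, causality shows that $D_n=\sum_{k=0}^{n-1}\Delta_k$ is a martingale with bounded increments and $\E D_n^2=n\sigma^2$. Azuma's inequality gives $\E D_n^4\le Kn^2$. By H\"older's inequality,
\begin{equation}\label{eq:sqrt}
\E D_n^+=\E D_n^-=\tfrac12\E|D_n|\ge\frac{(\E D_n^2)^{3/2}}{2(\E D_n^4)^{1/2}}\ge c\sqrt n .
\end{equation}
Let $R$ be the posterior probability of the true word $S_0^{n-1}$ given $Y_{<n}$. Condition on everything before time $0$. The law of the next $n$ steps is then $\prod_k p_{s_k}e_k(x_k|\cdot)W(y_k|x_k)$, where the $e_k$ are the encoder kernels. Multiplication by $e^{-D_n}$ cancels the factors $p_{s_k}$ and replaces $W$ by $Q$. Summing over the inputs, then the source words, and then the outputs gives $\E[Re^{-D_n}]\le1$. Since $R\le1$, we have $D_n^-\le-\log R+Re^{-D_n}$. Therefore
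\[
c\sqrt n-1\le\E[-\log R]=H(S_0^{n-1}|Y_{<n})\le\sum_{d=1}^nH(S_0|Y_{<d}). \qquad\qed
\]

\section{Extension to Sources with Memory}\label{sec:ext}
A \emph{B-process} is a stationary coding of an i.i.d.\ process. We use the following consequence of Ornstein's factor and isomorphism theorems~\cite{Ornstein}. A finite-alphabet B-process with entropy rate $H>0$ is an invertible stationary coding of any finite-alphabet i.i.d.\ process with entropy $H$. It leads to a complete description of the boundary case when the encoder may look ahead in the source.

\begin{corollary}
Let a finite-alphabet stationary source have entropy rate $H=C$, where $0<C<\infty$. An exact stationary feedback code with an admissible input distribution, not necessarily causal, exists if and only if the source is a B-process and the supremum defining $C$ is attained.
\end{corollary}
\begin{proof}
Suppose such a code exists. By Theorem~\ref{thm:nec}, its input distribution attains $C$ and its outputs are i.i.d. The source is a stationary function of the outputs, hence a B-process. Conversely, convert the source into an i.i.d.\ source of entropy $C$, and apply Theorem~\ref{thm:main}. The two sources generate the same $\sigma$-algebra, so~\eqref{eq:channel} and exactness carry over.
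\end{proof}

\section{Discussion}\label{sec:disc}
An exact code at capacity must make its outputs exactly i.i.d. Without feedback a code can come close to this, but by Theorem~\ref{thm:nofb} it generally cannot get there and remain decodable. With feedback the encoder can match the receiver's posterior at every step. Theorem~\ref{thm:main} shows that among all the ways of doing so, the exact ones are generic.

Three questions remain open. First, we proved that~\eqref{eq:rec} is exact only at the unconstrained capacity of a DMC. The proof needs the sum of the slopes~\eqref{eq:delta} to be a martingale, which fails in general under an input constraint. For the AWGN channel we therefore have existence but no explicit code. Second, Theorems~\ref{thm:explicit} and~\ref{thm:delay} differ by a factor of $\log d$, and we do not know whether it can be removed. Third, channels with memory are not covered. There the natural boundary is the directed information rate, and the blocks of Section~\ref{sec:main} would have to hand over the channel state as well.

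\appendix
\section{Main Proofs}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
The code whose inputs are i.i.d.\ and ignore the source lies in $\m J$. The stationary laws with one-dimensional marginals $p,P,Q$ form a tight and closed set, which is therefore compact and metrizable. A bounded measurable function of one coordinate can be approximated, in $L^1$ of the fixed marginal, by continuous functions with the same bound. The expectation of a finite product of such functions is thus a uniform limit of continuous functionals on this set, and is continuous. Each of (P1)--(P3) is a family of identities between such expectations. For example, (P1) says that $\E[\Pi\, g(Y_0)]=\E[\Pi\int g\,dW(\cdot|X_0)]$ for all bounded $g$ and all products $\Pi$ in the coordinates $S_{\le0},X_{\le0},Y_{<0}$. Hence $\m J$ is closed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zero}]
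Since $I(P)>0$, there is a set $A$ of outputs for which $W(A|X)$ is not a.s.\ constant. Choose $\chi$ so that the inputs with $W(A|x)>Q(A)$ come first, and those with $W(A|x)<Q(A)$ come last. Then
\[
g(z)=\int_0^z\big(W(A|\chi(u))-Q(A)\big)\,du
\]
is continuous, and is positive on $(0,1)$. Fix $z$, and let $\pi_n=\Pb(\Theta_0<z|Y_0^{n-1})$. This is a bounded martingale, and Bayes' rule gives $\pi_{n+1}=F_{Y_n}(\pi_n)$. Since $Y_n\sim Q$ is independent of $\pi_n$,
\[
\E\,g(\pi_n)=\E\big[(\pi_{n+1}-\pi_n)\one\{Y_n\in A\}\big]\longrightarrow0 .
\]
So the limit of $\pi_n$ is a.s.\ $0$ or $1$, and the outputs determine whether $\Theta_0<z$. Apply this to all rational $z$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clock}]
Choose $A$ with $0<Q(A)<1$. Call a time a \emph{marker} if the $k$ preceding outputs all lie in $A$. Start a fresh run of the finite code whenever a run ends, and also at each marker, abandoning the current run. Starting times are determined by past outputs, so (P1)--(P3) hold at all times. In particular the outputs are i.i.d., and markers have frequency $\gamma=Q(A)^k$. The process regenerates at markers, with finite mean cycle length, so it has a stationary version. Let $\phi$ be the time elapsed since the last start, and let $\rho$ be the probability that a run starts at time $0$.

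Imagine that abandoned runs are completed on a separate copy of the source and channel. Let $E$ be any set of runs. The event that a run starts at time $-j$ and belongs to $E$ has probability $\rho\,\Pb(E)$. Unless there is a marker in $(-N,N)$, this event coincides with the event that $\phi=j$ and the actual segment belongs to $E$. The two probabilities thus differ by at most $2N\gamma$. Taking $E$ to be everything and summing over $j$ gives $|N\rho-1|\le2N^2\gamma$. The total variation distance is therefore at most $4N^2\gamma$, which is below $\eps$ for large $k$.
\end{proof}

\section{Proofs for the Recursive Scheme}\label{app:dmc}
We have $\max_sp_s\ge e^{-H}$ and $\max_yL(x,y)\ge e^{C}$ for each $x\in\m X$. By (A), at least one of the two inequalities is strict. Since $H=C$,
\begin{equation}\label{eq:expand}
\Lambda:=\min_{x\in\m X}\ \max_{s,y}\ p_sL(x,y)>1 .
\end{equation}
Let $\m Z_1$ be the set of $z\in[0,1)$ such that $a_s+p_sz=c_x$ for some $s,x$. Let $\m Z_{j+1}$ consist of $\m Z_j$ and of all $z\in[0,1)$ such that, for some $s$ and $y$, the point $u=a_s+p_sz$ satisfies $W(y|\chi(u))>0$ and $F_y(u)\in\m Z_j$. These sets are finite. By induction, an interval with no interior point in $\m Z_j$ is not split by a cell boundary during the next $j$ steps, whatever the source symbols and outputs.

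\begin{proof}[Proof of Lemma \ref{lem:return}]
Put $h_n=-\log|J_n|\ge0$. Then
\[
h_{n+1}=h_n-\Delta_n+\lambda_n,\qquad \lambda_n=-\log\Pb(X_n|\m F_n,S_n)\ge0 .
\]
We have $|\Delta_n|\le b$ for a constant $b$, and $\E[\Delta_n|\m F_n]=0$. By~\eqref{eq:expand}, also $\E[(\Delta_n^+)^2|\m F_n]\ge v$ for a constant $v>0$. The loss $\lambda_n$ vanishes outside the event $\Gamma_n$ that the interior of $J_n$ meets $\m Z_1$. Its conditional mean is an entropy, so $\E[\lambda_n|\m F_n]\le\one_{\Gamma_n}\log|\m X|$. The task is to show that the losses do not spoil the recurrence of the martingale. We measure them by
\[
G_n=\sum_{m<n}\Pb(\Gamma_m,\tau>m).
\]

\emph{Step 1: Choice of $\delta$.} Fix $r$, and take $\delta$ so small that an interval shorter than $\delta$ contains at most one point of $\m Z_r$. Suppose $|J_m|<\delta$. Then $J_m$ is a union of at most two intervals, neither of which is split in the next $r$ steps. The total loss in these steps is at most minus the logarithm of the relative length of the part containing $\Theta_m$. Its conditional mean is thus at most $\log2$. As in~\eqref{eq:sqrt}, the positive part of $\Delta_m+\dots+\Delta_{m+r-1}$ has conditional mean at least $c\sqrt r$, with $c$ independent of $r$. Using $e^u\ge u^+$, we get
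\[
\E\big[e^{-h_{m+r}/8}\,\big|\,\m F_m\big]\ge\tfrac18(c\sqrt r-\log2)\,e^{-h_m/8}.
\]
Fix $r$, and with it $\delta$, so that the factor on the right is at least $2$. Let $g_m=\E[e^{-h_m/8};\tau>m]$. For $m\ge1$ we obtain $2g_m\le g_{m+r}+\Pb(m<\tau\le m+r)$. Sum over $M\le m\le M'$, bound each of the $r$ leftover terms $g_m$ by $\Pb(\tau>M)$, and let $M'\to\infty$. The result is
\begin{equation}\label{eq:green}
\sum_{m\ge M}g_m\le2r\,\Pb(\tau>M),\qquad M\ge1 .
\end{equation}

\emph{Step 2: The return time in terms of the losses.} For $a\ge1$ let $\Psi(h)=a^2-((a-h)^+)^2$. On $[-b,\infty)$ this function is concave and nondecreasing, with slope at most $2(a+b)$. For $h\le a$ it satisfies $\Psi(h-\Delta)\le\Psi(h)-\Psi'(h)\Delta-(\Delta^+)^2$. Hence
\[
\E[\Psi(h_{m+1})|\m F_m]\le\Psi(h_m)-v\one\{h_m\le a\}+Ka\one_{\Gamma_m}.
\]
Also $0\le\Psi(h)\le2ah$ for $h\ge0$, and $h_0\le\log(1/\delta)$. Summing up to time $\min(\tau,n)$ gives
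\[
v\sum_{m<n}\Pb(\tau>m,h_m\le a)+a^2\,\Pb(\tau>n,h_n>a)\le Ka(1+G_n).
\]
This holds for every $n$, and $G_n$ is nondecreasing. So $\sum_{m<n}\Pb(\tau>m)\le K(1+G_n)(a+n/a)$. Taking $a=\sqrt n$,
\begin{equation}\label{eq:tail}
\Pb(\tau>n)\le K(1+G_n)/\sqrt n .
\end{equation}

\emph{Step 3: The losses are bounded.} The initial state has density at most $1/\delta$. The chain $\Theta_n$ preserves $\m U$, so every $\Theta_m$ has density at most $1/\delta$. If $\Gamma_m$ occurs and $|J_m|\le M^{-2}$, then $\Theta_m$ is within $M^{-2}$ of $\m Z_1$. This has probability at most $KM^{-2}$. If instead $|J_m|>M^{-2}$, then $M^{1/4}e^{-h_m/8}\ge1$. By~\eqref{eq:green} and~\eqref{eq:tail},
\[
G_{2M}-G_M\le\frac KM+M^{1/4}\sum_{m\ge M}g_m\le KM^{-1/4}(1+G_M).
\]
Since $G_1\le1$, it follows that $1+G_n\le2\prod_{j\ge0}(1+K2^{-j/4})<\infty$ for all $n$. Substituting this in~\eqref{eq:tail} completes the proof.
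\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:see}]
Write $\E_\theta$ for expectation given $\Theta_0=\theta$. Let $\m V$ be the linear space of functions $\theta\mapsto\E_\theta T$, where $T$ is a real function of finitely many outputs. It contains the constants. We claim that $\one_{[0,z)}\in\m V$ for every $z\in\m Z=\bigcup_j\m Z_j$.

Since the rows of $W$ are linearly independent, any function of $X_0$ is the conditional mean of some function of $Y_0$. So $\theta\mapsto\E_\theta g(X_0)$ lies in $\m V$ for every $g$. For $u=a_s+p_sz$ we have
\begin{equation}\label{eq:push}
\Pb_\theta(U_0<u)=a_s+p_s\one\{\theta<z\}.
\end{equation}
When $u=c_x$ the left side is $\Pb_\theta(X_0<x)$, which proves the claim on $\m Z_1$. Suppose the claim holds on $\m Z_j$. Let $u=a_s+p_sz$ lie in the cell of $x$, with $W(y|x)>0$ and $z'=F_y(u)\in\m Z_j$. By the Markov property, the function $\theta\mapsto\Pb_\theta(Y_0=y,\Theta_1<z')$ lies in $\m V$. On the event $Y_0=y$ we have $\Theta_1<z'$ exactly when $U_0<u$. The function therefore equals
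\[
\E_\theta\big[(W(y|X_0)-W(y|x))\one\{X_0<x\}\big]+W(y|x)\,\Pb_\theta(U_0<u).
\]
The first term lies in $\m V$. By~\eqref{eq:push}, so does $\one_{[0,z)}$, and the claim follows by induction.

Next, $\m Z$ is dense. Take an open interval that avoids $\m Z$. Writing the most likely source symbol maps it into a single cell. By~\eqref{eq:expand}, a suitable output then maps it onto an open interval at least $\Lambda$ times as long, which again avoids $\m Z$. This cannot be repeated indefinitely inside $[0,1)$.

We can thus choose finitely many nonempty intervals $E_k=[z_k,z_k')$ with endpoints in $\m Z$, such that every interval of length $\delta$ contains one of them. By the claim, there are functions $T_k(Y_0^{q-1})$, for a common $q$, with $\E_\theta T_k=\one_{E_k}(\theta)$. The mean of $T_k$ under $Q^q$ is $|E_k|$. If $\nu(E_k)=0$, its mean under $P_\nu$ is zero. The total variation distance between $P_\nu$ and $Q^q$ is therefore at least $t=\min_k|E_k|/(2\max|T_k|)>0$. By the Cauchy--Schwarz inequality, $\sum_w\sqrt{P_\nu(w)Q^q(w)}\le\sqrt{1-t^2}=:\kappa$.
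\end{proof}

\end{document}
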